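\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\logNSW}{\operatorname{\mathbf{logNSW}}}
\newcommand{\expl}{\operatorname{\mathbf{expl}}}
\newcommand{\eW}{\varepsilon_{\mathbf{logNSW}}}
\newcommand{\eX}{\varepsilon_{\mathbf{exp},i}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Generalization for\\ Payment-Free Resource Allocation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
\texttt{ExS-Net} is a neural mechanism that divides resources among strategic agents without charging them. The main theorem of \citet{Z23} bounds the gap between its sample performance and its expected performance, in both Nash social welfare and exploitability. We reprove this theorem from one observation: a small change of the parameters multiplies every utility, under every report, by a factor close to one. Specifically, (i)~we give a one-page proof whose only outside ingredient is Hoeffding's inequality; (ii)~we obtain explicit constants and save a factor of the number of agents over the original argument; and (iii)~we show that the first term of the bound as originally printed is too small to hold uniformly over the parameters, so that our corrections to it are necessary.

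\section{Introduction}
A learned mechanism is selected because it has high welfare and low exploitability on a sample of preference profiles. A generalization bound certifies that these qualities persist on new profiles. Since the parameters depend on the sample, the bound has to hold for all candidate parameters at once. This note gives a direct proof of such a bound for \texttt{ExS-Net}.

\subsection{Main Contribution}
The proof of \citet{Z23} uses a Rademacher generalization theorem, Massart's lemma, a Lipschitz lemma for softmax, and an imported covering bound for neural networks. It transfers covers among five function classes, with one argument for welfare and another for exploitability. Our contributions are as follows.
\begin{itemize}
\item We replace this chain by a single ratio inequality for utilities (Proposition~\ref{prop:ratio}), proved from the definition of the network. It handles both objectives together. A union bound over a grid of parameters then completes the proof (Appendix~\ref{app:proof}).
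\item The resulting bound (Theorem~\ref{thm:main}) is two-sided and allows arbitrary agent weights. With $N$ agents, its complexity term carries a factor $N$ for welfare and a factor $1$ for the exploitability of each agent. The original argument gives $N^2$ for welfare and $N$ for exploitability averaged over agents.
\item We do not prove the printed formula verbatim as a uniform bound, because it is false as one (Theorem~\ref{thm:lower}). In its first term, the sample size belongs under the square root, and welfare needs the factor $N$. The counterexample is not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related Literature}
\noindent\textbf{\textit{Generalization of Learned Mechanisms}}\\
The route through covering numbers and Rademacher complexity comes from the analysis of RegretNet auctions by \citet{D24}. It was adapted to \texttt{ExS-Net} by \citet{Z23} and to a second payment-free architecture by \citet{Z25}. Closest to our concentration step is the Hoeffding-type bound for auctions of \citet[Theorem~3.6]{Q22}. That bound is stated through covering numbers of the utility and payment classes, which must be estimated separately, and it does not treat a logarithmic objective.

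\medskip
\noindent\textbf{\textit{Parameter Counting}}\\
Discretizing the parameters and taking a union bound is a textbook method. Bounds on the sensitivity of a network to its parameters are also standard, including the device of changing one layer at a time; see \citet{AB99}, \citet{LS20}, and \citet[Chapters~13--14]{PZ24}.

\medskip
\noindent\textbf{\textit{Ratio Bounds}}\\
Moving each score by at most $\eta$ changes each softmax probability by a factor of at most $e^{2\eta}$. This is the calculation behind the privacy of the exponential mechanism \citep{MT07}. That monotone subhomogeneous maps preserve such ratio bounds is familiar from nonlinear Perron--Frobenius theory \citep{LN12}. None of these tools is ours. The simplification comes from carrying the ratio bound through the demand caps to the utilities, where it controls both the logarithm in the welfare and the supremum over misreports.

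\section{Mechanism Design without Payments}
We use the model of \citet{Z23}, with $N$ agents and $M$ divisible resources. A \emph{profile} $y=(v,x,b)$ lists nonnegative values $v_{i,m}$, demands $x_{i,m}$, and budgets $b_m$. An allocation $a$ gives agent $i$ the utility
\[
u_i(a,v,x)=\textstyle\sum_{m=1}^M v_{i,m}\min\{a_{i,m},x_{i,m}\}.
\]
A mechanism $f$ maps reported profiles to allocations. Agent $i$ may replace $(v_i,x_i)$ by any member of a fixed set of reports that contains all of its possible true types. Let $\Rcal_i(y)$ be the set of profiles it can produce from $y$ in this way, so that $y\in\Rcal_i(y)$.

\begin{definition}[Nash Social Welfare]
For agent weights $w\in\mathbb{R}_+^N$,
\[
\logNSW(f,y)=\textstyle\sum_{i=1}^N w_i\log u_i(f(y),v,x).
\]
\end{definition}

\begin{definition}[Exploitability]
For each agent $i$,
\[
\expl_i(f,y)=\sup_{y'\in\Rcal_i(y)}u_i(f(y'),v,x)-u_i(f(y),v,x).
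\]
\end{definition}

\section{The \texttt{ExS-Net} Mechanism}
The underlying feed-forward network has $R\ge1$ hidden ReLU layers of $K$ nodes each, followed by an affine output layer. Its weights and biases form a vector $\omega\in\mathbb{R}^d$. A synthetic agent $N+1$ absorbs the resources to be withheld.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Mechanism: \texttt{ExS-Net}} \citep{Z23}\\[3pt]
(1) Apply the network to the reported profile $y$ to get scores $\hat a^\omega(y)\in\mathbb{R}^{(N+1)M}$.\\[3pt]
(2) Form the shares $\tilde a^\omega_{i,m}=\exp(\hat a^\omega_{i,m})\big/\sum_{k=1}^{N+1}\exp(\hat a^\omega_{k,m})$.\\[3pt]
(3) Give each agent $i\le N$ the amounts $f^\omega_{i,m}(y)=\min\{\tilde a^\omega_{i,m}b_m,\,x_{i,m}\}$.
\end{minipage}}
\end{center}

When the truth is $y$ and the report is $y'=(v',x',b)$, the utility of agent $i$ is therefore
\begin{equation}\label{eq:U}
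U_i^\omega(y,y')=\textstyle\sum_{m=1}^M v_{i,m}\min\{\tilde a^\omega_{i,m}(y')\,b_m,\;x'_{i,m},\;x_{i,m}\}.
\end{equation}

\section{Generalization Bounds}
Let $y^1,\dots,y^L$ be independent draws from a distribution $F$, with $L\ge2$. The generalization errors are
\begin{align*}
\eW(f,L)&=\tfrac1L\textstyle\sum_{l=1}^L\logNSW(f,y^l)-\E_{y\sim F}[\logNSW(f,y)],\\
\eX(f,L)&=\E_{y\sim F}[\expl_i(f,y)]-\tfrac1L\textstyle\sum_{l=1}^L\expl_i(f,y^l).
\end{align*}
Fix $\Omega\ge1$, and let $\Wcal$ be the ball $\{\omega:\|\omega\|_1\le\Omega\}$ or any subset of it. Write
\[
\Lambda=\log\big(LN\Omega\max\{K,MN\}\big).
\]

\begin{assumption}\label{as}
There are $\psi,B\ge1$ such that, for all $\omega\in\Wcal$, all agents $i$, all $y$ in the support of $F$, and all $y'\in\Rcal_i(y)$,
\[
U_i^\omega(y,y)\ge1/\psi,\qquad U_i^\omega(y,y')\le\psi,\qquad \|y'\|_\infty\le B.
\]
\end{assumption}

These are the boundedness conditions on which the original proof rests; Appendix~\ref{app:compare} gives the comparison.

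\begin{theorem}[Generalization Bound]\label{thm:main}
Suppose that Assumption~\ref{as} holds. For $\delta\in(0,1)$, put
\[
Q=\big\lceil4LdB\Omega^{R+1}\big\rceil,\qquad
\tau=\sqrt{\frac{d\log Q+\log(2(N+1)/\delta)}{2L}}.
\]
With probability at least $1-\delta$, simultaneously for all $\omega\in\Wcal$ and all agents $i$,
\begin{equation}\label{eq:explicit}
|\eW(f^\omega,L)|\le2\|w\|_1\Big(\tau\log\psi+\frac1L\Big),\qquad
|\eX(f^\omega,L)|\le\psi\Big(\tau+\frac4L\Big).
\end{equation}
In particular, for unit weights, constant $\psi$, and $\log B=\Ocal(R\Lambda)$ (for example, constant $B$),
\begin{equation}\label{eq:order}
\max\big\{|\eW(f^\omega,L)|,\;N|\eX(f^\omega,L)|\big\}
\le\Ocal\bigg(N\sqrt{\frac{Rd\Lambda}{L}}+N\sqrt{\frac{\log(1/\delta)}{L}}\bigg).
\end{equation}
\end{theorem}

The right side of \eqref{eq:order} has the same form as the revenue bound for RegretNet \citep{D24}, which is the rate that \citet{Z23} set out to match. Their Theorem~1, however, prints the bound
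\begin{equation}\label{eq:printed}
\Ocal\bigg(\frac{\sqrt{Rd\Lambda}}{L}+N\sqrt{\frac{\log(1/\delta)}{L}}\bigg),
\end{equation}
whereas the first term supplied by their proof is $N^2\sqrt{Rd\Lambda/L}$. For a single $\omega$ chosen before sampling, \eqref{eq:printed} is true and immediate (Appendix~\ref{app:compare}). For a uniform bound, both differences between \eqref{eq:order} and \eqref{eq:printed} are needed.

\begin{theorem}[Necessity of the Corrections]\label{thm:lower}
Let $C>0$ and $\delta=1/2$. For each inequality below, there is an instance in which some $\omega\in\Wcal$ satisfies it with probability greater than $1/2$:
\begin{align*}
\text{\upshape(i)}\quad&\eW(f^\omega,L)>C\Big(\sqrt{Rd\Lambda}\,/L+N\sqrt{\log(1/\delta)/L}\Big),\\
\text{\upshape(ii)}\quad&\eW(f^\omega,L)>C\Big(\sqrt{Rd\Lambda/L}+N\sqrt{\log(1/\delta)/L}\Big).
\end{align*}
Here $\omega$ may depend on the sample. Both instances have unit weights and $\sum_mv_{i,m}\le1$, and satisfy Assumption~\ref{as} with $B=N/2$ and an absolute constant $\psi$. In {\upshape(i)}, $N=2$ and $\Wcal$ is a full ball of radius less than $3$. In {\upshape(ii)}, $\Wcal$ is finite.
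\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{Conclusion \& Future Directions}
The generalization bound for \texttt{ExS-Net} follows from a ratio inequality and a union bound. The hidden layers enter only through the Lipschitz estimate \eqref{eq:scores}, so the argument applies to any score network with a comparable estimate. Theorem~\ref{thm:lower} does not determine the best dependence on $R$ and $d$, which we leave open.

\appendix
\section{Generalization Bound for \texttt{ExS-Net}}\label{app:upper}

\subsection{Preliminaries}
\begin{lemma}[\citealp{H63}]\label{lem:H}
The average of $L$ i.i.d.\ random variables with values in an interval of length $c$ differs from its expectation by more than $ct$ with probability at most $2e^{-2Lt^2}$, for every $t>0$.
\end{lemma}

We apply this to $\logNSW(f^\omega,\cdot)$ and $\expl_i(f^\omega,\cdot)$. Both are measurable: the first is continuous on the support of $F$, and the second is a supremum of continuous functions.

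\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proposition}\label{prop:ratio}
If $\|\omega\|_1,\|\omega'\|_1\le\Omega$ and $\|y'\|_\infty\le B$, then
\[
U_i^{\omega'}(y,y')\le e^{2\eta}\,U_i^\omega(y,y'),\qquad\text{where }\eta=B\Omega^R\|\omega-\omega'\|_1.
\]
\end{proposition}

\begin{proof}
A layer whose parameters have $\ell_1$ norm at most $\Omega$ is $\Omega$-Lipschitz in $\|\cdot\|_\infty$, and it maps $h$ to a vector of norm at most $\Omega\max\{1,\|h\|_\infty\}$. Turn $\omega$ into $\omega'$ one layer at a time, writing $\omega_r$ for the parameters of layer $r$. The input to layer $r$ always has norm at most $B\Omega^{r-1}$, so replacing $\omega_r$ by $\omega'_r$ moves its output by at most $B\Omega^{r-1}\|\omega_r-\omega'_r\|_1$. The later layers magnify this by at most $\Omega^{R+1-r}$. Summing over $r=1,\dots,R+1$ gives
\begin{equation}\label{eq:scores}
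\|\hat a^\omega(y')-\hat a^{\omega'}(y')\|_\infty\le\eta.
\end{equation}
The numerator and the denominator of each share thus change by a factor of at most $e^\eta$, so $\tilde a^{\omega'}_{i,m}\le e^{2\eta}\tilde a^\omega_{i,m}$. Insert this in \eqref{eq:U}, and use $\min\{\lambda s,t\}\le\lambda\min\{s,t\}$ for $\lambda\ge1$ and $s,t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut $[-\Omega,\Omega]^d$ into $Q^d$ equal cubes. In each cube that meets $\Wcal$, fix a representative belonging to $\Wcal$. For each representative $\omega'$, Assumption~\ref{as} confines $\logNSW(f^{\omega'},y)$ to an interval of length $2\|w\|_1\log\psi$, and each $\expl_i(f^{\omega'},y)$ to $[0,\psi]$. By Lemma~\ref{lem:H} and a union bound, except with probability at most $2(N+1)Q^de^{-2L\tau^2}=\delta$, all representatives and all agents satisfy
\begin{equation}\label{eq:grid}
|\eW(f^{\omega'},L)|\le2\|w\|_1\tau\log\psi,\qquad|\eX(f^{\omega'},L)|\le\psi\tau.
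\end{equation}

Now take any $\omega\in\Wcal$, and let $\omega'$ represent its cube. Then $\|\omega-\omega'\|_1\le2\Omega d/Q\le1/(2LB\Omega^R)$. By Proposition~\ref{prop:ratio}, applied in both directions, $U_i^\omega(y,y')$ and $U_i^{\omega'}(y,y')$ are within a factor $e^{1/L}$ of each other for every report $y'$. Hence the logarithms of the truthful utilities differ by at most $1/L$. The utilities themselves differ by at most $\psi(1-e^{-1/L})\le\psi/L$, and therefore so do their suprema over $y'$. For every $y$ in the support of $F$, this gives
\[
|\logNSW(f^\omega,y)-\logNSW(f^{\omega'},y)|\le\frac{\|w\|_1}{L},\qquad
|\expl_i(f^\omega,y)-\expl_i(f^{\omega'},y)|\le\frac{2\psi}{L}.
\]
Adding these amounts to \eqref{eq:grid}, once for the sample average and once for the expectation, proves \eqref{eq:explicit}.

Finally, every layer, including the input, has at most $T=3\max\{K,MN\}$ nodes, so $d\le(R+1)T(T+1)$. Thus $\log Q=\Ocal(R\Lambda+\log B)$. Since also $\log(2(N+1))=\Ocal(\Lambda)$, \eqref{eq:order} follows from \eqref{eq:explicit}.
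\end{proof}

\section{On the Original Statement}\label{app:lower}

\subsection{Hypotheses and Conventions}\label{app:compare}
\noindent\textbf{Normalization.}
The main text of \citet{Z23} defines the errors without the factor $1/L$. We use sample averages, as their appendix does. The conventions $L\ge2$ and $\Omega\ge1$ ensure that $\Lambda\ge\log2$; a smaller ball is a subset of the unit ball.

\medskip
\noindent\textbf{Utilities.}
Their model bounds values and demands by constants $\overline v$ and $\overline d$. Their Propositions~1 and~2 use unit weights and assume $\sum_mv_{i,m}\le1$ and truthful utilities in $[1/\psi,\psi]$. Every report then yields utility at most $\overline d$. The utility bounds of Assumption~\ref{as} therefore hold with $\max\{\psi,\overline d\}$ in place of $\psi$.

\medskip
\noindent\textbf{Budgets.}
They state no bound on budgets, although their covering lemma requires bounded activations. For the full ball of their theorem, the preceding hypotheses already imply an adequate bound. Given $y$, pass its largest budget $\beta$ along a path of $R$ edges of weight $1/(R+1)$. Connect the end of the path to the $M$ scores of agent~1 by edges of weight $-1/(M(R+1))$, and set all other parameters to zero. Then $\|\omega\|_1=1$, and these scores equal $-c\beta$ with $c=M^{-1}(R+1)^{-R-1}$. Hence
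\[
1/\psi\le U_1^\omega(y,y)\le\beta e^{-c\beta}\le2/(c^2\beta),
\qquad\text{so}\qquad
\beta\le2\psi M^2(R+1)^{2R+2}.
\]
If $L\ge R$, this gives $\log B=\Ocal(R\Lambda)$. If $L<R$, then \eqref{eq:order} is trivial, since the two errors never exceed $2N\log\psi$ and $\psi$. So \eqref{eq:order} holds under the original hypotheses alone.

\medskip
\noindent\textbf{Fixed parameters.}
Suppose that $\omega$ is chosen before sampling. Apply Lemma~\ref{lem:H} with failure probability $\delta/2$ for welfare and $\delta/(2N)$ for each agent. This bounds the errors by $2N\log\psi\sqrt{\log(4/\delta)/(2L)}$ and $\psi\sqrt{\log(4N/\delta)/(2L)}$. For $\delta\le1/2$, both are within the second term of \eqref{eq:printed}.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $N\ge2$, $R=K=1$, and $\Omega=2+\log N$. Fix $b_m=N/2$, $v_{i,1}=1/2$, and $v_{i,m}=1/(2M)$ for $m>1$. Let the $NM$ demands be independent and uniform on $\{1/2,1\}$. Allow reported values in $[1/(2M),1/2]$ and reported demands in $[1/2,1]$. Then $B=N/2$ is valid, and no utility exceeds $1$.

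For each demand coordinate $j$, define $\omega^{(j)}$ as follows. The hidden node copies $x_j$, the score of the synthetic agent for resource~1 is $x_j+\log N$, and all other scores are zero. Then $\|\omega^{(j)}\|_1=\Omega$. No demand cap binds, and every agent has truthful utility
\[
g(x_j)=\frac{1}{4(1+e^{x_j})}+\kappa\ \ge\ \frac1{15},
\qquad\text{where }\kappa=\frac{(M-1)N}{4M(N+1)}\in[0,\tfrac14].
\]
Put $\gamma=\log(g(1/2)/g(1))$. This decreases in $\kappa$, and evaluating it at $\kappa=1/4$ shows that $\gamma>0.08$. If $p_j$ is the fraction of samples with $x_j=1/2$, then
\[
\eW(f^{\omega^{(j)}},L)=N\gamma\,(p_j-\tfrac12),
\]
and the $Lp_j$ are independent $\mathrm{Binomial}(L,1/2)$ variables.

\smallskip
(i) Take $N=2$, and let $\Wcal$ be the full ball, so that $B=1$ and $\Omega<3$. At $\omega=0$, every truthful utility is at least $1/6$. By Proposition~\ref{prop:ratio}, Assumption~\ref{as} holds with $\psi=6e^{18}$ for every $M$. Fix $M$ with $\Phi(25C)^{2M}<1/2$, where $\Phi$ is the standard normal distribution function, and let $L\to\infty$. By the central limit theorem, for large $L$ the probability that $2\sqrt L\,(p_j-1/2)>25C$ for some $j$ exceeds $1/2$. The error of that $\omega^{(j)}$ is greater than $2C/\sqrt L$. The right side of (i) is $C(2\sqrt{\log2}+o(1))/\sqrt L$, which is eventually smaller.

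\smallskip
(ii) Take $M=1$, $N=2^L$, $\Wcal=\{\omega^{(1)},\dots,\omega^{(N)}\}$, and $\psi=15$. With probability $1-(1-1/N)^N>1/2$, some $p_j$ equals $1$, and the error of $\omega^{(j)}$ then exceeds $0.04N$. Here $d=4N+4$ and $\Lambda=\Ocal(L)$. The right side of (ii) is therefore $\Ocal(\sqrt N+N/\sqrt L)$, which is $o(N)$ as $L\to\infty$.
\end{proof}

\end{document}
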